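# Learning Linear Dynamical Networks in Polynomial Time from $O(\log n)$ Steps without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy linear dynamical system on $n$ variables defines a directed network, which often has to be learned from one trajectory much shorter than $n$. The Lasso and related methods succeed with $O(\log n)$ steps, but their guarantees require stability. Fattahi, Matni and Sojoudi asked whether the dependence on the stability margin is inherent.

We give a polynomial-time algorithm that recovers the transition matrix to entrywise error $\varepsilon$ from $O(\varepsilon^{-2}\log n)$ steps, which is optimal, even for systems that grow exponentially. We assume Gaussian noise and bounded row and column sums. In place of stability we require that some normalized polynomial of the matrix be stable, and the algorithm need not know the polynomial. This holds for all symmetric matrices, and for all matrices with $\|A-I\|_\infty\le c<2$. The constant $2$ is sharp: at $c=2$, every estimator needs $\Omega(n)$ steps. The algorithm adapts the combination of greedy selection and $\ell_1$ regression that Kelner, Koehler, Meka and Moitra introduced for ill-conditioned Gaussian graphical models.

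## 1 Introduction

### 1.1 Background

A linear dynamical system in $n$ dimensions is a process
$$x_{t+1}=Ax_t+w_t,\qquad t=0,\dots,T-1,$$
where the $w_t\sim N(0,\Sigma)$ are independent. Its *network* has an edge from $j$ to $i$ when $A_{ij}\ne0$. Such systems model consensus protocols, power grids and chemical reaction networks. They can rarely be restarted, so the learner sees a single trajectory $x_0,\dots,x_T$, typically with $T\ll n$.

Bento, Ibrahimi and Montanari [BIM10] showed that the Lasso recovers a sparse network from $O(\log n)$ steps when $\|A\|_2<1$ and an incoherence condition holds. Fattahi, Matni and Sojoudi [FMS19] extended this to systems with inputs that satisfy $\|A^t\|_2\le C\rho^t$ for some $\rho<1$. Omitting the other parameters, their requirement for in-degree $d$ is
$$T\gtrsim \Big(\frac{C}{1-\rho}\Big)^4d^2\log n .$$
Stability is also assumed in the statistical literature on sparse autoregressions [BM15, HLL15], and in recent work on general structural constraints [RTW26]. The closest result to ours is by Vu, Lokhov and Vuffray [VLV25]. They estimate a *symmetric* matrix entrywise from $O(\log n)$ steps, without sparsity and under a weaker stability assumption.

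Many basic systems have no stability margin. Averaging dynamics has an eigenvalue at $1$, and the linearization around an unstable equilibrium is explosive. Moreover, when $T\gg n$, least squares does not suffer as the margin vanishes [SMTJR18]. In view of this contrast, [FMS19, Remark 2] left open whether the factor $C/(1-\rho)$ comes from their method or from the problem. We study the following form of their question.

> Which systems can be learned in polynomial time from $O(\log n)$ steps, if stability is not assumed?

### 1.2 Our Results

#### Tame systems

Call $A$ *tame* if there is a polynomial $p$ of bounded degree, with maximum modulus $1$ on the unit circle, such that the powers of $p(A)$ decay exponentially (Definition 2). The choice $p(\zeta)=\zeta$ is ordinary stability. Other choices cover:

- every symmetric matrix of bounded norm, including explosive ones;
- every averaging network, directed or not, whose self-weights are bounded below;
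- every Euler discretization $I+\eta M$ with $\eta\|M\|_2\le1$, whatever the spectrum of $M$.

**Theorem 1** (Informal version of Theorem 4). *Let $A$ be tame with bounded row and column $\ell_1$ norms, and let $\Sigma=I$. Algorithm HybridLDS runs in polynomial time and estimates every entry of $A$ to within $\varepsilon$, with high probability, from*
$$T=O\big(\varepsilon^{-2}\log n+\log(1+\|x_0\|_2)\big)$$
*steps.*

No sparsity, incoherence or stationarity is needed. If the noise coordinates are independent with unknown variances, the algorithm still recovers the network (Corollary 1). The theorem covers systems such as $A=1.1I$, where least squares is inconsistent even in two dimensions [PM13, SR19].

Our starting point is an idea of Kelner, Koehler, Meka and Moitra [KKMM19]. In a walk-summable Gaussian graphical model the variances can be enormous, and this breaks $\ell_1$ regression. They showed that after one greedily chosen variable is left unpenalized, the remaining regression has $\ell_1$ norm at the scale of the noise.

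A trajectory is a single sample from a Gaussian graphical model on space and time, and its condition number can be exponential in $T$. We apply the same two stages to this model. Three new difficulties arise.

1. *One variable is not enough.* We allow the greedy stage to remove almost all of the $T$ time directions. We prove that a constant fraction survives, by constructing a subspace on which all $n$ coordinates have bounded variance. This takes the place of the effective resistance bounds of [KKMM19].
2. *There is only one sample.* A selection this large would overfit, and there is no second sample to fall back on. We therefore select on a noisy copy of the trajectory. A suitable regression residual is exactly independent of that copy.
3. *The surviving subspace is arbitrary.* We show that any subspace of proportional dimension separates the coefficients of neighboring time steps.

#### Lower bounds

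**Theorem 2** (Informal version of Theorem 5). *Both terms in Theorem 1 are necessary. Without tameness, there are nilpotent systems with $\|A\|_\infty\le1$ and bounded column sums that require $\Omega(n)$ steps from an initial state of polynomial size, and $\Omega(\sqrt n)$ steps from stationarity.*

Thus, for bounded column sums and initial states of polynomial size, the class $\|A-I\|_\infty\le c$ needs only $O(\log n)$ steps for every fixed $c<2$, and needs $\Omega(n)$ steps at $c=2$.

For our model, this answers the question of [FMS19] in both directions. On a class with fixed tameness parameters, the stability margin enters only through the size of $x_0$. A stationary start therefore costs an additive $O(\log(C/(1-\rho)))$ steps. Over all matrices with bounded row and column sums, a polynomial dependence on $C/(1-\rho)$ is unavoidable.

The hard systems in Theorem 2 have one row with many small entries. For exactly sparse matrices we give a reduction instead. Dropping tameness would yield an efficient algorithm for sparse linear regression with ill-conditioned Gaussian covariates (Appendix A).

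### 1.3 Further Discussion

Several of our tools have precedents.

- Regressing a variable on both its past and its future goes back to Besag [Bes74]. Phillips and Magdalinos [PM13] used future values as instruments for explosive systems of fixed dimension.
- Polynomials that nearly annihilate $A$ are used as filters in, for example, [SBR19]. Our proof needs a subspace of such filters whose dimension is proportional to $T$.
- Selecting on a noisy copy is a form of randomized selection, or data fission [TT18, LDWR25].
- The volume potential in Lemma 2 is familiar from rank-revealing factorizations [GE96].
- The last step of the main proof follows the entrywise analysis of CLIME [CLL11].

Mixing-free guarantees are also known for Gaussian Glauber dynamics [SWMM26, TD26]. There, one coordinate changes at a time and a stationary law exists.

Our result has limitations. It uses Gaussian noise in an essential way. The bound on column sums excludes nodes with very large total influence. It does not subsume [VLV25], which allows dense symmetric matrices with large row sums. Unlike [BIM10], it is not uniform as the discretization step tends to zero. Finally, the dependence on the norm and tameness parameters is polynomial with large exponents, which we have not optimized.

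## 2 Preliminaries

**Notation.** For a matrix $M$, we write $\|M\|_\infty$ and $\|M\|_1$ for the largest $\ell_1$ norm of a row and of a column, $\|M\|_2$ for the spectral norm, and $\|M\|_{\max}$ for the largest absolute entry. The largest Euclidean norm of a row is $\|M\|_{\rm row}$. We use
$$\|M\|_{\rm row}\le\min(\|M\|_2,\|M\|_\infty),\qquad \|M\|_2^2\le\|M\|_1\|M\|_\infty .$$
For a polynomial $f$, $\|f\|$ is the Euclidean norm of its coefficients. By Parseval's identity this is also its $L^2$ norm under the uniform measure on the unit circle.

The initial state is deterministic. A random initial state independent of the noise is handled by conditioning on it. We put $\Omega=\Sigma^{-1}$ and $B=\Omega A$.

**Definition 1.** For $L\ge2$, the system is *$L$-bounded* if $\|A\|_1,\|A\|_\infty,\|\Omega\|_\infty\le L$ and $\Sigma\preceq I$. We set $W=L(1+L)^2$.

**Lagged series.** Let $N=T-3$. For a vector process $y$, a coordinate $k$ and a shift $|a|\le2$, define
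$$y[k,a]=(y_{t+a,k})_{t=2}^{T-2}\in\mathbb R^N .$$
For an orthogonal projection $P$ on $\mathbb R^N$, let $\tau_l=\sum_tP_{t,t+l}$ be the sum of its $l$-th diagonal. Note that $\tau_l=\tau_{-l}$.

**Fact 1.** Let $0<u\le N$.

(a) A centered Gaussian of variance at most $\sigma^2$ exceeds $\sigma\sqrt{2u}$ in absolute value with probability at most $2e^{-u}$.

(b) A centered Gaussian vector in $\mathbb R^N$ with covariance $\preceq\sigma^2I$ has norm above $\sigma\sqrt{5N}$ with probability at most $e^{-u}$.

(c) If $g$ is a standard Gaussian vector and $M$ has rank at most $N$, then $|g^\top Mg-\operatorname{tr}M|>5\|M\|_2\sqrt{Nu}$ with probability at most $4e^{-u}$.

Parts (b) and (c) follow from [LM00, Lemma 1]. That lemma says that for $c_i\ge0$, the sum $\sum c_i(g_i^2-1)$ exceeds $2\|c\|_2\sqrt u+2\|c\|_\infty u$, or falls below $-2\|c\|_2\sqrt u$, each with probability at most $e^{-u}$. For (c), apply it to the positive and negative parts of $(M+M^\top)/2$, whose Frobenius norm is at most $\sqrt N\|M\|_2$.

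## 3 Structural results for tame systems

### 3.1 Background: a trajectory as a graphical model

For $1\le t\le T-1$, define the *two-sided residual*
$$r_t=\Omega w_{t-1}-A^\top\Omega w_t=-Bx_{t-1}+(\Omega+A^\top\Omega A)x_t-B^\top x_{t+1}.$$
Write its $i$-th coordinate as
$$r_{t,i}=\sum_{k=1}^n\sum_{|a|\le1}\theta^i_{k,a}\,x_{t+a,k}.$$
The vector $\theta^i$ is a row of the precision matrix of the trajectory, and $\theta^i_{k,-1}=-B_{ik}$.

**Lemma 1.** *In an $L$-bounded system:*

1. *$\|\theta^i\|_1\le W$ for every $i$.*
2. *The stacked vector $(r_t)_t$ is centered, with covariance $\preceq WI$.*
3. *$\operatorname{Cov}(r_t,x_{t'})=\mathbf 1[t=t']\,I$ for all $0\le t'\le T$.*

*Proof.* The three blocks of $\theta^i$ have $\ell_1$ norms at most $L^2$, $L+L^3$ and $L^2$, which sum to $W$.

Next, $r_t=\Omega^{1/2}g_{t-1}-A^\top\Omega^{1/2}g_t$ for independent standard Gaussian vectors $g_t$. This linear map has norm at most $\sqrt L(1+L)=\sqrt W$.

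Finally, $\operatorname{Cov}(\Omega w_j,x_{t'})=(A^\top)^{t'-1-j}$ for $t'>j$, and it vanishes otherwise. So the two terms of $r_t$ cancel when $t'>t$ and both vanish when $t'<t$. When $t'=t$, only the first contributes, and it gives $I$. ∎

### 3.2 Tame matrices

**Definition 2.** Let $q\ge1$ be an integer, $\gamma\in(0,1)$ and $R\ge1$. The matrix $A$ is *$(q,\gamma,R)$-tame* if there is a real polynomial $p$ of degree at most $q$, with $\max_{|\zeta|=1}|p(\zeta)|=1$, such that
$$\|p(A)^lA^j\|_{\rm row}\le R(1-\gamma)^l\qquad\text{for all } l\ge0,\ 0\le j<q .$$

**Example 1.** Suppose $\|A-I\|\le2-2\gamma$ in either $\|\cdot\|_2$ or $\|\cdot\|_\infty$. Then $A$ is $(1,\gamma,1)$-tame, with $p(\zeta)=(\zeta-1)/2$. This includes row-stochastic matrices with diagonal entries at least $\gamma$. With $\gamma=1/2$ it includes $I+\eta M$ whenever $\eta\|M\|\le1$.

**Example 2.** Suppose $A$ is symmetric and $\|A\|_2\le L$. Let $c=L^2/2$ and $p(\zeta)=(\zeta^2-c)/(1+c)$. Then $\|p(A)\|_2\le c/(1+c)$, so $A$ is $(2,\,2/(2+L^2),\,L)$-tame.

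**Example 3.** A system $x_{t+1}=Ax_t+Gv_t+w_t$ with observed i.i.d. Gaussian inputs $v_t$ is an autonomous system with state $(x_t,v_t)$. It falls under Example 1 when $\|A-I\|_\infty+\|G\|_\infty<2$. No stabilizing controller is needed.

### 3.3 Key structural result: a large quiet subspace

**Definition 3.** A subspace $U\subseteq\mathbb R^N$ is *$\Gamma$-quiet* if $\mathbb E\langle v,x[k,a]\rangle^2\le\Gamma^2\|v\|_2^2$ for all $v\in U$, all $k$ and all $|a|\le2$.

For a tame $L$-bounded system, set
$$\alpha=\frac{\gamma^2}{200\,q^2\log_2L},\qquad \Gamma=\frac{3q^{3/2}R}{\gamma}.\tag{1}$$

**Theorem 3.** *Suppose the system is $L$-bounded, $A$ is $(q,\gamma,R)$-tame, and*
$$N\ge\max\{1/\alpha,\ (4q/\gamma)\ln(1+\|x_0\|_2)\}.$$
*Then there is a $\Gamma$-quiet subspace of dimension at least $2\alpha N$.*

We identify vectors with polynomials and take the subspace to consist of multiples of a high power of $p$. That power cancels the growth of the state. We choose the multiples so that their own norms shrink more slowly.

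*Proof.* Let $\beta=1-\gamma/2$.

*Step 1: polynomials that $p$ shrinks slowly.* Choose $\zeta_0$ on the unit circle with $|p(\zeta_0)|=1$. Put $\ell=\lceil2q/\gamma\rceil$ and $G(\zeta)=\sum_{t<\ell}(\zeta/\zeta_0)^t$. For $q\le t<\ell$, the coefficient of $\zeta^t$ in $pG$ is $\zeta_0^{-t}p(\zeta_0)$. Hence
$$\|pG\|^2\ge\ell-q\ge\beta^2\|G\|^2 .$$
Since $p$ is real, both sides split over the real and imaginary parts of the coefficients of $G$. One of these parts is therefore a nonzero real polynomial $g$, of degree less than $\ell$, with $\|pg\|\ge\beta\|g\|$.

Let $h=\ell+q\le4q/\gamma$ and $m=\lceil2\alpha N\rceil\le3\alpha N$. Define
$$F=\operatorname{span}\{\zeta^{jh}g:0\le j<m\}.$$
The generators have disjoint supports, and so do their products with $p$. Thus $\dim F=m$, and $\|pf\|\ge\beta\|f\|$ for every $f\in F$.

By Cauchy–Schwarz on the circle, $\|p^lf\|^2\le\|p^{l-1}f\|\,\|p^{l+1}f\|$. So for $f\neq0$ the ratios $\|p^{l+1}f\|/\|p^lf\|$ are nondecreasing in $l$, and
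$$\|p^{l+1}f\|\ge\beta\|p^lf\|\qquad\text{for all } l\ge0.\tag{2}$$
The same holds for $f\in\zeta^cF$, because shifts preserve norms.

*Step 2: the subspace.* Let
$$K=\Big\lceil\frac2\gamma\Big((mh+4)\ln L+\ln(1+\|x_0\|_2)\Big)\Big\rceil,\qquad U=p^KF .$$
Since $mh+4\le8mq/\gamma$, every element of $U$ has degree less than
$$mh+Kq\le\frac{21\,mq^2\log_2L}{\gamma^2}+\frac{2q}\gamma\ln(1+\|x_0\|_2)\le\frac{63}{200}N+\frac N2\le N .$$
So $U$ is an $m$-dimensional subspace of $\mathbb R^N$.

For a polynomial $f=\sum f_t\zeta^t$, write $x(f)=\sum f_tx_t$ and $w(f)=\sum f_tw_t$. Then $\langle v,x[k,a]\rangle$ is the $k$-th coordinate of $x(\zeta^{a+2}v)$. It therefore suffices to fix $f\in\zeta^cF$ with $0\le c\le4$, and to show that each coordinate of $x(p^Kf)$ has root mean square at most $\Gamma\|p^Kf\|$.

*Step 3: an expansion.* Write $p=\sum_lc_l\zeta^l$, and let $p_j=\sum_{l>j}c_l\zeta^{l-1-j}$ for $0\le j<q$. The identity $x_{t+l}=A^lx_t+\sum_{j<l}A^jw_{t+l-1-j}$ gives
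$$x(pf)=p(A)\,x(f)+\sum_{j<q}A^jw(p_jf).$$
This holds for any $f$ with $\deg(pf)\le T$, so we may iterate it:
$$x(p^Kf)=p(A)^Kx(f)+\sum_{l<K}\sum_{j<q}p(A)^lA^j\,w(p_j\,p^{K-1-l}f).\tag{3}$$

*Step 4: the noise term.* Since $\|p\|\le1$, the coefficients of $p_j$ have $\ell_1$ norm at most $\sqrt q$. For any polynomial $f'$, the vector $w(f')$ is centered with covariance $\preceq\|f'\|^2I$. By tameness and (2), each coordinate of the double sum in (3) has root mean square at most
$$q^{3/2}R\sum_{l<K}(1-\gamma)^l\|p^{K-1-l}f\|\le q^{3/2}R\,\|p^Kf\|\sum_{l\ge0}\frac{(1-\gamma)^l}{\beta^{l+1}}=\frac{2q^{3/2}R}{\gamma}\|p^Kf\| .$$

*Step 5: the state term.* Since $\|A\|_2\le L$ and $L\ge2$, every unit vector $e$ satisfies
$$\big(\mathbb E\langle e,x_t\rangle^2\big)^{1/2}\le L^t\|x_0\|_2+\sum_{j<t}L^j\le L^t(1+\|x_0\|_2).\tag{4}$$
The degree of $f$ is less than $mh+4$. So each coordinate of $p(A)^Kx(f)$ has root mean square at most
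$$R(1-\gamma)^KL^{mh+4}(1+\|x_0\|_2)\,\|f\| .$$
By (2), $\|f\|\le\beta^{-K}\|p^Kf\|$. Also $(1-\gamma)/\beta\le\beta\le e^{-\gamma/2}$. By the choice of $K$, the last display is at most $R\|p^Kf\|$. Adding the bounds from Steps 4 and 5 gives at most $\Gamma\|p^Kf\|$. ∎

## 4 Greedy selection on a noisy copy

### 4.1 Forward and backward selection

The subspace in Theorem 3 depends on the unknown polynomial $p$. A greedy procedure finds a substitute from the data. Unlike the selection rule of [KKMM19], it has no target variable and looks only at residual norms.

> **Algorithm GreedySpan**$(\eta)$. The input is a finite family $\mathcal V$ of vectors in $\mathbb R^N$.
> 1. Set $S=\emptyset$.
> 2. While one of the following updates is possible, perform it:
>    - remove from $S$ a vector at distance less than $\eta$ from the span of the rest of $S$;
>    - add to $S$ a vector of $\mathcal V$ at distance more than $2\eta$ from the span of $S$.
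> 3. Return the orthogonal projection $P$ onto $S^\perp$.

**Lemma 2.** *Let $V=\max_{v\in\mathcal V}\|v\|_2$.*

1. *GreedySpan stops after at most $2N\log_2\max(1,V/\eta)$ updates.*
2. *$\|Pv\|_2\le2\eta$ for all $v\in\mathcal V$.*
3. *Suppose some subspace $U$ of dimension at least $2\alpha N$ has orthogonal projection $P_U$ with $\|P_Uv\|_2\le\alpha\eta$ for all $v\in\mathcal V$. Then $\operatorname{rank}P\ge\alpha N$.*

*Proof.* The set $S$ stays linearly independent. Let $\operatorname{vol}(S)$ be the volume of the parallelepiped it spans, and put $\Phi=\operatorname{vol}(S)/(\sqrt2\eta)^{|S|}$. Initially $\Phi=1$. Either kind of update multiplies $\Phi$ by more than $\sqrt2$. Hadamard's inequality gives $\Phi\le\max(1,V/\eta)^N$, which proves the first claim. The second claim is the stopping rule.

For the third, let $y_1,\dots,y_k$ be the final set, and let $y_1^*,\dots,y_k^*$ be the dual basis of its span. The norm of $y_l^*$ is the reciprocal of the distance from $y_l$ to the span of the others, so it is at most $1/\eta$. Since $I-P=\sum_ly_l(y_l^*)^\top$,
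$$k=\operatorname{tr}\big((I-P_U)(I-P)\big)+\sum_l\langle P_Uy_l,y_l^*\rangle\le(1-2\alpha)N+\alpha k\le(1-\alpha)N .\qquad∎$$

### 4.2 Residuals that are independent of the selection

Draw independent $\xi_0,\dots,\xi_T\sim N(0,I)$, and set
$$z_t=x_t+\xi_t,\qquad s_t=r_t-\xi_t .$$
By Lemma 1, $\operatorname{Cov}(s_t,z_{t'})=0$ for all $t,t'$. These vectors are jointly Gaussian, so **the process $s$ is independent of the process $z$**. The stacked vector $s$ is centered, with covariance $\preceq2WI$.

**Lemma 3.** *Let $\nu\ge3$, $0<u\le N$ and $\lambda=4\nu\sqrt{WNu}$. Let $P$ be an orthogonal projection determined by $z$, with $\|Pz[k,a]\|_2\le2\nu\sqrt N$ for all $k$ and $|a|\le2$. With probability at least $1-135n^2e^{-u}$, the following hold for all $i,k$, all $|b|\le1$ and all $|a|\le2$:*
$$\big|\langle s[i,b],Pz[k,a]\rangle\big|\le\lambda,\qquad \big|\langle s[i,b],P\xi[k,a]\rangle+\mathbf 1[i=k]\,\tau_{a-b}\big|\le\lambda .\tag{5}$$

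*Proof.* Fix the four indices. Given $z$, the first inner product is a centered Gaussian with variance at most $8W\nu^2N$. Fact 1(a) gives the first bound.

For the second, write $\xi[k,a]=\mu+\xi^\circ$, where $\mu=\mathbb E[\xi[k,a]\mid z]$. Both $\mu$ and $\xi^\circ$ are centered Gaussian vectors with covariance $\preceq I$. The pair $(s,\xi^\circ)$ is uncorrelated with $z$, and hence independent of it.

By Fact 1(b), $\|\mu\|_2\le\sqrt{5N}$. On this event, conditioning on $z$ and applying Fact 1(a) gives
$$|\langle s[i,b],P\mu\rangle|\le\sqrt{20\,WNu}.$$

Now write $s[i,b]=F_1g$ and $\xi^\circ=F_2g$, where $g$ is a standard Gaussian vector independent of $z$, $\|F_1\|_2\le\sqrt{2W}$ and $\|F_2\|_2\le1$. Given $z$, the inner product $\langle s[i,b],P\xi^\circ\rangle$ is a quadratic form in $g$. Its matrix $F_1^\top PF_2$ has rank at most $N$ and norm at most $\sqrt{2W}$. Since $s$ is uncorrelated with $\mu$, its conditional mean is
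$$\sum_{t,t'}P_{tt'}\operatorname{Cov}(s_{t+b,i},\,\xi_{t'+a,k})=-\mathbf 1[i=k]\,\tau_{a-b}.$$
By Fact 1(c), it deviates from this mean by at most $5\sqrt{2WNu}$.

The two deviations sum to less than $12\sqrt{WNu}\le\lambda$. The failure probabilities total at most $9e^{-u}$, and there are $15n^2$ choices of indices. ∎

### 4.3 Large projections separate neighboring lags

**Lemma 4.** *Let $0<\alpha\le1/2$ and $\operatorname{rank}P\ge\alpha N$. Then the $3\times3$ matrix $H=(\tau_{a-b})_{|a|,|b|\le1}$ satisfies $H\succeq(\alpha^5N/512)\,I$.*

*Proof.* For $\zeta$ on the unit circle, let $e_\zeta=(\zeta^t)_t\in\mathbb C^N$ and
$$\psi(\zeta)=e_\zeta^*Pe_\zeta=\sum_l\tau_l\zeta^l .$$
Then $0\le\psi\le N$, and the average of $\psi$ over the circle is $\tau_0\ge\alpha N$. View a unit vector $c\in\mathbb R^3$ as a polynomial of degree at most $2$. Then $c^\top Hc$ is the average of $|c(\zeta)|^2\psi(\zeta)$.

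On the circle we can write $|c(\zeta)|=c_*|\zeta-\zeta_1||\zeta-\zeta_2|$ with $|\zeta_1|,|\zeta_2|\le1$. To do so, reflect any root outside the disk, and use $0$ for a missing root. Since $\|c\|=1$, we have $c_*\ge1/4$.

The points of the circle within distance $\alpha/2$ of $\zeta_j$ form an arc of angle at most $2\arcsin(\alpha/2)\le\pi\alpha/2$. Together, the two arcs have normalized measure at most $\alpha/2$. Their complement therefore contributes at least $\alpha N/2$ to the average of $\psi$. On that complement, $|c|^2\ge\alpha^4/256$. ∎

## 5 Learning all tame systems efficiently

The algorithm projects out the greedily selected series, which amounts to leaving them unpenalized. It then solves an $\ell_1$-constrained problem for each node.

> **Algorithm HybridLDS**$(\nu,\lambda,W)$.
> 1. Draw $\xi_0,\dots,\xi_T\sim N(0,I)$ and set $z_t=x_t+\xi_t$.
> 2. Run GreedySpan$(\nu\sqrt N)$ on the $5n$ series $z[k,a]$, $|a|\le2$, to obtain $P$. Compute its diagonal sums $\tau_l$.
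> 3. For each $i$, let $s^i(\theta)=\sum_k\sum_{|a|\le1}\theta_{k,a}\,x[k,a]-\xi[i,0]$. By linear programming, find $\hat\theta^i$ with $\|\hat\theta^i\|_1\le W$ such that, for all $k$ and $|a|\le2$,
> $$\big|\langle s^i(\hat\theta^i),Pz[k,a]\rangle\big|\le\lambda,\qquad\big|\langle s^i(\hat\theta^i),P\xi[k,a]\rangle+\mathbf 1[i=k]\,\tau_a\big|\le\lambda .$$
> 4. Return $\hat B$ with $\hat B_{ij}=-\hat\theta^i_{j,-1}$.

**Theorem 4.** *Suppose the system is $L$-bounded and $A$ is $(q,\gamma,R)$-tame. Let $\delta\in(0,1)$, take $\alpha$ and $\Gamma$ from (1), and set*
$$u=\ln(150n^2/\delta),\qquad\nu=4\Gamma/\alpha,\qquad\lambda=4\nu\sqrt{WNu}.$$
*Assume $N\ge\max\{u,\ 1/\alpha,\ (4q/\gamma)\ln(1+\|x_0\|_2)\}$. With probability at least $1-\delta$, HybridLDS makes $O(T^2\log L)$ greedy updates, all its linear programs are feasible, and*
$$\|\hat B-\Sigma^{-1}A\|_{\max}\le2\cdot10^5\;\frac{W^{3/2}\,\Gamma}{\alpha^6}\sqrt{\frac uN}.$$
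*In particular, error $\varepsilon\le1$ is achieved once*
$$T\ge\operatorname{poly}(L,q,R,1/\gamma)\,\frac{\log(2n/\delta)}{\varepsilon^2}+\frac{4q}\gamma\ln(1+\|x_0\|_2).$$

*Proof.* Put $\eta=\nu\sqrt N$.

*The greedy stage.* Let $U$ be the subspace from Theorem 3. For a unit vector $v\in U$ we have $\mathbb E\langle v,z[k,a]\rangle^2\le\Gamma^2+1$. So $P_Uz[k,a]$ is Gaussian, with mean of norm at most $\sqrt{\Gamma^2+1}$ and covariance $\preceq(\Gamma^2+1)I$. By Fact 1(b) and $\Gamma\ge3$,
$$\|P_Uz[k,a]\|_2\le\sqrt{\Gamma^2+1}\,(1+\sqrt{5N})\le4\Gamma\sqrt N=\alpha\eta$$
for all $k$ and $a$, except with probability $5ne^{-u}$. Lemma 2 then gives $\operatorname{rank}P\ge\alpha N$.

By (4) and Markov's inequality, every $z[k,a]$ has norm at most $\eta\,e^{u/2}L^T(1+\|x_0\|_2)$, except with probability $5ne^{-u}$. Lemma 2 and the assumption on $N$ then bound the number of updates by $O(T^2\log L)$.

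By part 2 of Lemma 2, the projection $P$ always satisfies the hypothesis of Lemma 3. So (5) and the two events above hold together with probability at least $1-145n^2e^{-u}\ge1-\delta$. The rest of the proof is deterministic.

*Feasibility.* We have $s^i(\theta^i)=s[i,0]$. By Lemma 1 and (5) with $b=0$, the true vector $\theta^i$ is feasible.

*Accuracy.* Fix $i$ and $j$. Let $\Delta=\hat\theta^i-\theta^i$, so that $\|\Delta\|_1\le2W$, and let
$$y=\sum_k\sum_{|a|\le1}\Delta_{k,a}\,x[k,a].$$
We estimate $\langle y,Ps[j,b]\rangle$, for $|b|\le1$, in two ways.

First, subtract the constraints satisfied by $\hat\theta^i$ and by $\theta^i$. This shows that $\langle y,Pz[k,a]\rangle$ and $\langle y,P\xi[k,a]\rangle$ are at most $2\lambda$ in absolute value, for all $|a|\le2$. Since $x=z-\xi$, it follows that $|\langle y,Px[k,a]\rangle|\le4\lambda$. Now
$$s[j,b]=\sum_k\sum_{|a|\le1}\theta^j_{k,a}\,x[k,a+b]-\xi[j,b],$$
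and therefore
$$|\langle y,Ps[j,b]\rangle|\le(4W+2)\lambda .\tag{6}$$

Second, (5) shows that $\langle x[k,a],Ps[j,b]\rangle$ is within $2\lambda$ of $\mathbf 1[k=j]\,\tau_{a-b}$. Summing against $\Delta$ gives
$$\Big|\langle y,Ps[j,b]\rangle-\sum_{|a|\le1}\tau_{a-b}\,\Delta_{j,a}\Big|\le4W\lambda .\tag{7}$$

Let $\Delta_j=(\Delta_{j,a})_{|a|\le1}$. By (6) and (7), each coordinate of $H\Delta_j$ is at most $9W\lambda$ in absolute value. Lemma 4 yields
$$|\hat B_{ij}-B_{ij}|\le\|\Delta_j\|_2\le\frac{512\cdot9\sqrt3\;W\lambda}{\alpha^5N}.$$
Substituting $\lambda=16(\Gamma/\alpha)\sqrt{WNu}$ proves the theorem. ∎

**Corollary 1** (Structure recovery). *In the setting of Theorem 4, suppose that $\Sigma$ is diagonal and $\|\hat B-B\|_{\max}\le\varepsilon$.*

1. *If $\Sigma$ is known, then $\|\Sigma\hat B-A\|_{\max}\le\varepsilon$.*
2. *If all nonzero entries of $A$ have magnitude at least $\kappa\ge3\varepsilon$, then thresholding $\hat B$ at $\kappa/2$ returns the signed, directed network. This does not require knowing $\Sigma$.*

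*Proof.* We have $B_{ij}=A_{ij}/\Sigma_{ii}$ and $0<\Sigma_{ii}\le1$. ∎

**Remark 1** (Running time). We count arithmetic operations on the observations. Each greedy update takes $\operatorname{poly}(n,T)$ operations. Each linear program has $O(n)$ variables and constraints, and its coefficients are polynomially bounded with high probability because of the projection. Relaxing its constraints by $O(\lambda)$ changes only the constant in Theorem 4. The programs can therefore be rounded and solved in polynomial time.

## 6 Information-theoretic lower bounds

**Theorem 5.** *Let $\Sigma=I$, and fix any estimator of $A$.*

(a) *Let $\varepsilon\le1/6$ and $x_0=0$. If the estimator has entrywise error at most $\varepsilon$ with probability $2/3$ whenever $\|A\|_1,\|A\|_\infty\le1/2$, then $T=\Omega(\varepsilon^{-2}\log n)$.*

(b) *Let $0\le\gamma\le1/2$ and $n\ge T+2$. There are a nilpotent $A$ with $\|A\|_\infty\le1-\gamma$ and $\|A\|_1\le2$, and an initial state of norm $104\,T^{3/2}(1-\gamma)^{-T}$, on which the entrywise error is at least $1/8$ with probability at least $1/3$.*

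(c) *Let $n\ge10^7(T+1)^2$. There is a nilpotent $A$ with $\|A\|_\infty\le1$ and $\|A\|_1\le2$ for which the conclusion of (b) holds when $x_0$ has the stationary law.*

For $\gamma>0$, the matrix in (b) is $(1,\gamma,1)$-tame. This shows that the term $\gamma^{-1}\log\|x_0\|_2$ is needed for large initial states. For $\gamma=0$, it gives the $\Omega(n)$ bound for the class $\|A-I\|_\infty\le2$.

*Proof of (a).* Consider $A^{(j)}=3\varepsilon\,e_1e_j^\top$ for $2\le j\le n$. The KL divergence of each trajectory law from the law under $A=0$ is at most $9\varepsilon^2T/2$. An estimate with error at most $\varepsilon$ identifies $j$. Fano's inequality gives $9\varepsilon^2T/2\ge\frac23\ln(n-1)-\ln2$. ∎

*Proof of (b) and (c).* Both parts use the same network, which has three components.

- A *delay line* has nodes $0,1,2,\dots$, where node $k+1$ reads node $k$ with weight $1-\gamma$. In (c) we take $\gamma=0$.
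- A *source* has no incoming edges.
- A *target* reads the source with weight $\kappa\in\{0,1/4\}$, and reads $M$ nodes of the line with weights $\phi\in\mathbb R^M$. No node reads the target.

Any remaining nodes are isolated. The matrix is nilpotent, and it has the required norms when $\|\phi\|_1\le1/4$.

The law of the nodes other than the target does not depend on $(\kappa,\phi)$. Reveal their entire history to the estimator. What remains is a vector of $m$ target values,
$$y=Y\phi+\kappa g+w,\qquad w\sim N(0,I_m).$$
Here $Y\in\mathbb R^{m\times M}$ holds the values of the $M$ line nodes, and $g$ holds the values of the source, with $\mathbb E\|g\|_2^2\le m$. We will arrange that
$$YY^\top\succeq(100M)^2\,m\,I\quad\text{with probability at least }0.9.\tag{8}$$

Assume (8), and draw $\phi\sim N(0,(100M)^{-2}I)$. Given the other nodes, $y$ is Gaussian with mean $\kappa g$ and covariance $I+YY^\top/(100M)^2$. On the event in (8), this covariance is $\succeq mI$. By Pinsker's inequality, the laws for the two values of $\kappa$ are then within total variation distance $\|g\|_2/(8\sqrt m)$. Averaging, the overall distance is at most $0.1+1/8$.

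So the two error probabilities of any test for $\kappa$ sum to at least $0.775$. By Markov's inequality, $\Pr(\|\phi\|_1>1/4)\le0.04$. Hence some admissible $(\kappa,\phi)$ has error probability at least $(0.775-0.08)/2>1/3$. An estimate with entrywise error below $1/8$ determines $\kappa$, so it remains only to verify (8).

*For (b),* take a line of $T$ nodes, all read by the target, so that $m=M=T$. Start node $0$ at $X=104\,T^{3/2}(1-\gamma)^{-T}$, and all other nodes at zero. Then
$$Y=\operatorname{diag}\big(X(1-\gamma)^t\big)_{t=0}^{T-1}+G,\qquad\mathbb E\|G\|_F^2\le T^3 .$$
With probability at least $15/16$ we have $\|G\|_2\le4T^{3/2}$. The smallest singular value of $Y$ is then at least $100\,T^{3/2}$, which is (8).

*For (c),* the rows of $Y$ correspond to the times $-1,\dots,T-1$ of the stationary process, so $m=T+1$. Put $M=25m$ and $h=(100M)^2$. Take a line of $h+Mm\le n-2$ nodes, and let the target read the nodes $h+jm$ for $0\le j<M$. In stationarity,
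$$x_{t,k}=\sum_{l=0}^kw_{t-1-l,\,k-l}.$$
Values with different $t-k$ use disjoint noise variables. So the entries of $Y$ are independent centered Gaussians, and each column has a common variance of at least $h$.

A standard $m\times M$ Gaussian matrix has smallest singular value at least $\sqrt M-\sqrt m-c$ with probability at least $1-e^{-c^2/2}$ [DS01, Theorem II.13]. Taking $c=3\sqrt m$ gives $YY^\top\succeq hmI$ with probability above $0.98$, which is (8). ∎

**Remark 2.** The matrix in (c) has $\|A^t\|_2\le2$ for all $t$, and $A^n=0$. It is therefore stable with $C=8$ and $\rho=1-1/n$. So over matrices with bounded row and column sums, at least order $(C/(1-\rho))^{1/2}$ steps are necessary, even from stationarity.

## References

- [Bes74] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 1974.
- [BIM10] J. Bento, M. Ibrahimi, A. Montanari. Learning networks of stochastic differential equations. *NeurIPS*, 2010.
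- [BM15] S. Basu, G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 2015.
- [CLL11] T. Cai, W. Liu, X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 2011.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- [FMS19] S. Fattahi, N. Matni, S. Sojoudi. Learning sparse dynamical systems from a single sample trajectory. arXiv:1904.09396.
- [GE96] M. Gu, S. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.
- [HLL15] F. Han, H. Lu, H. Liu. A direct estimation of high dimensional stationary vector autoregressions. *JMLR*, 2015.
- [KKMM19] J. Kelner, F. Koehler, R. Meka, A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282.
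- [KKMR21] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207.
- [LDWR25] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. *JASA*, 2025.
- [LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- [PM13] P. Phillips, T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 2013.
- [RTW26] A. Ruwanpathirana, H. Tyagi, S. Wang. Learning structured linear dynamical systems from missing observations. arXiv:2610.11869.
- [SBR19] M. Simchowitz, R. Boczar, B. Recht. Learning linear dynamical systems with semi-parametric least squares. arXiv:1902.00768.
- [SMTJR18] M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.
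- [SR19] T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.
- [SWMM26] E. Shen, T. Wu, M. Majid, A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.
- [TD26] V. Tirukkonda, G. Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559.
- [TT18] X. Tian, J. Taylor. Selective inference with a randomized response. *Ann. Statist.*, 2018.
- [VLV25] M. Vu, A. Lokhov, M. Vuffray. Symmetric linear dynamical systems are learnable from few observations. arXiv:2512.05337.

## A A difficult sparse example

Delay lines can also store the samples of a regression problem. Suppose we are given $T$ noiseless samples $(X_t,\langle\phi,X_t\rangle)$, for $0\le t<T$. The $X_t\sim N(0,S)$ are independent vectors in $\mathbb R^{n_0}$, with $S$ unknown and $I\preceq S\preceq\chi I$. The vector $\phi$ is $d$-sparse, with $\|\phi\|_1\le1$.

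**Proposition 1.** *Consider the systems of dimension $n_0T+1$ with $\Sigma=I$, $\|A\|_\infty\le1$, $\|A\|_1\le2$, in-degree at most $d$, out-degree at most $2$, and $\|x_0\|_2\le50\,n_0T^{3/2}\sqrt\chi$. Suppose an algorithm estimates every such $A$ from $T$ steps, to entrywise error $\varepsilon$, with probability $0.9$. Then one call to it, after polynomial-time preprocessing, estimates $\phi$ to entrywise error $\varepsilon$ with probability $0.8$.*

*Proof.* Take $n_0$ delay lines of weight $1$, each with nodes $0,\dots,T-1$. Add a target, started at zero, that reads their last nodes with weights $\phi$. At time $t<T$, the last nodes hold $v_t+g_t$. Here $v_t\in\mathbb R^{n_0}$ is the initial content of position $T-1-t$, and $g_t\sim N(0,tI)$ is the noise collected along the way.

To simulate this system, draw all of its noise, and set $v_t=cX_t-g_t$ with $c=10T\sqrt{n_0}$. The last nodes then hold $cX_t$. So the next target value is $c\langle\phi,X_t\rangle$ plus noise, which we can compute from the samples.

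Compare this with a true run, in which the $v_t\sim N(0,c^2S)$ are independent of the noise. In both cases the trajectory is the same function of the initial state and the noise. The KL divergence between the two laws is at most
$$\sum_t\frac{\mathbb E\|g_t\|_2^2}{2c^2}\le\frac1{400},$$
so their total variation distance is below $0.04$. In the true run, $\mathbb E\|x_0\|_2^2\le c^2n_0T\chi$, so the bound on $\|x_0\|_2$ holds with probability at least $0.96$. The algorithm therefore succeeds on the simulation with probability at least $0.9\cdot0.96-0.04>0.8$. The target's row of its output estimates $\phi$. ∎

Consequently, extending Theorem 1 to all sparse matrices of bounded norm would give a polynomial-time algorithm for this regression problem with $\operatorname{poly}(d,1/\varepsilon,\log n_0,\log\chi)$ samples. We know of no such algorithm. See [KKMR21] for the problem and for lower bounds against preconditioned $\ell_1$ methods.
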